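\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,mathtools,amsthm}
\usepackage{enumitem}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\numberwithin{equation}{section}
\allowdisplaybreaks

\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\res}{res}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\Proj}{Proj}
\DeclareMathOperator{\Dec}{Dec}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\setlist[enumerate]{leftmargin=*,itemsep=3pt,topsep=3pt}

\title{\textbf{Replicable Equilibrium Learning in Stochastic Games\\ with Lists of Linear Size}}
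\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Two runs of an equilibrium learner can return unrelated policies even when both estimate the game accurately. A learner is list replicable if, for every game, its output falls with high probability in a short list of approximate equilibria determined by that game. We determine the smallest possible list size, up to a constant factor, for general-sum normal-form and discounted stochastic games. Rounding the estimated game gives a list that is exponential in the number of players. We prove that $3d+2$ policies suffice at every accuracy, where $d=|S|\sum_i(m_i-1)$ for state space $S$ and action counts $m_i$, and that $d+1$ are necessary at high accuracy. A list of size $4d+2$ is attained with a number of samples quasi-polynomial in the size of the game. The procedure breaks ties between candidate equilibria with an error-correcting code, and uses the game's own fixed-point map to avoid the one codeword that can fail. In contrast, learning a near-best equilibrium requires an exponentially long list, even when all players share one reward. The same construction gives $d+2$ continuous selection rules of which at least one solves each game approximately.
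\end{abstract}

\section{Introduction}
\label{sec:introduction}

Replicability asks that a learning algorithm return the same answer when it is rerun on fresh data~\citep{impagliazzo2022}. Without shared randomness this is usually impossible, and the natural relaxation is \emph{list replicability}: almost all runs should land in one short list of correct answers~\citep{dixon2023,chase2023}. The requirement matters especially in general-sum games. Their equilibria are not interchangeable, so players who estimate the game separately need to arrive at the same one.

Two standard approaches suggest very different list sizes. Rounding an estimate of $D$ parameters gives a list of size $D+1$~\citep{dixon2023}, which is $n2^n+1$ for $n$ players with two actions each. This is the best general bound we know of. If approximate equilibria could be chosen continuously in the game, one could round the policy instead and obtain a list of size $n+1$. However, no continuous choice exists, even for $2\times2$ games (Section~\ref{sec:illustration}). This leaves open whether replicable equilibrium learning must pay for the number of \emph{joint} actions. We show that it need not: the optimal list size is proportional to the number of \emph{individual} actions.

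\paragraph{Contributions.}
\begin{enumerate}
\item \textbf{Lists of linear size.}
Theorem~\ref{thm:main} shows that Algorithm~\ref{alg:main} learns a stationary $\varepsilon$-Nash equilibrium with list size $3d+2$, where $d$ is the dimension of the policy space. The bound does not depend on $\varepsilon$ or on the discount factor. List size $4d+2$ is attained with quasi-polynomially many samples. The construction applies to every Lipschitz family of $d$-dimensional Brouwer fixed-point problems.

\item \textbf{A matching lower bound and an exponential separation.}
Theorem~\ref{thm:lower} shows that every learner needs list size at least $d/2+1$ when $\varepsilon<1/2$, and at least $d+1$ when $\varepsilon$ is small. It also shows that learning a near-best equilibrium needs a list of at least half the number of joint actions.

\item \textbf{Shared randomness and continuous solvers.}
About $\log_2 d$ shared random bits suffice for independent runs to agree on a single equilibrium (Proposition~\ref{prop:bits}). Moreover, there are $d+2$ continuous maps from games to policies such that, for every game, one of them returns an $\varepsilon$-Nash equilibrium (Proposition~\ref{prop:heads}).
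\end{enumerate}

\section{Related Work}
\label{sec:related}

\paragraph{Replicable Learning.}
List replicability was introduced by \citet{dixon2023} and \citet{chase2023}, and is closely related to the global stability of \citet{bun2020}. \citet{dixon2023} prove that estimating $D$ coin biases has optimal list size $D+1$. Lower bounds in this area come from fixed-point and covering theorems~\citep{dixon2023,chase2023,chase2024}, and ours follows that method. The link between list size and shared random bits is developed by \citet{dixon2023} and \citet{hopkins2025}. Single-agent reinforcement learning has been studied under replicability~\citep{eaton2023,karbasi2023} and list replicability~\citep{zhang2025}. We are not aware of an earlier treatment of the optimal list size for general-sum equilibria.

\paragraph{Equilibrium Selection.}
The sensitivity of equilibria to payoff perturbations is a classical subject~\citep{kohlberg1986}. In multi-agent learning, \citet{xie2020} handle it by rounding the estimated game to a net. Small-support equilibria give lists that do not depend on the game~\citep{lipton2003}, and \citet{bendaniel2026} studies the size of such lists. For $\varepsilon<1/2$ they need an entry for every joint action, because any joint action can be dominant. Neural equilibrium solvers learn a continuous map from games to strategies~\citep{marris2022,duan2023}. Proposition~\ref{prop:heads} bounds the number of outputs that such a solver needs in order to be accurate on all games.

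\paragraph{Topological Complexity.}
\citet{smale1987} measures the difficulty of root finding by the number of continuous branches it requires. \citet{krieg2024} recover a vector in $\R^D$ from $O(\log D)$ adaptive continuous measurements by bisecting the colors of a $(D+1)$-colored cover. Our procedure also halves a colored cover, but it cannot branch on a comparison, because its output weights must be continuous. The idea that a degree argument can remove obstructions in all higher dimensions appears in equivariant topology~\citep{conner1959,avvakumov2021}. Our proof uses no obstruction theory. It relies on the unique-decoding argument for Reed--Solomon codes~\citep{reed1960} and the extension formula of \citet{mcshane1934}.

\section{Problem Formulation}
\label{sec:formulation}

We first define the learning problem and express it as a family of fixed-point problems. We then introduce the two objects that the algorithm manipulates: weighted candidate lists and tie-breaking codes. Throughout, $\|\cdot\|$ is the maximum norm, $\Proj_Z$ is Euclidean projection onto a closed convex set $Z$, and $x_+=\max\{x,0\}$. For a vector $v$, we write $v_{(k)}$ for its $k$th largest entry and $\osc(v)=\max v-\min v$.

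\subsection{Stochastic games and list replicability}

\begin{definition}[Stochastic Game]
Fix $n$ players, a finite state space $S$, action sets $A_i$ of sizes $m_i\ge2$, and a discount factor $\gamma\in[0,1)$. Let $A=\prod_iA_i$ and $m=\max_i m_i$. A game $\theta=(r,P)$ consists of mean rewards $r_i(s,a)\in[0,1]$ and transition probabilities $P(s'\mid s,a)$. The games form a compact set $\Theta\subset[0,1]^D$, where
\[
D\coloneqq|S|\,|A|\,(n+|S|).
\]
Normal-form games are the case $|S|=1$.
\end{definition}

A stationary policy $\pi$ specifies a distribution $\pi_i(s)\in\Delta(A_i)$ for each player and state. By omitting the last coordinate of each distribution, we identify the stationary policies with a compact convex set $Y\subset[0,1]^d$, where
\[
d\coloneqq|S|\sum_{i=1}^n(m_i-1).
\]
Values are normalized to lie in $[0,1]$:
\[
V_i^\pi(s)\coloneqq(1-\gamma)\,\mathbb E_\pi\Bigl[\sum_{t\ge0}\gamma^t r_i(s_t,a_t)\Bigm| s_0=s\Bigr].
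\]

\begin{definition}[$\varepsilon$-Nash Equilibrium]
A stationary policy $\pi$ is an $\varepsilon$-Nash equilibrium if $V_i^\pi(s)\ge V_i^{(\pi_i',\pi_{-i})}(s)-\varepsilon$ for all players $i$, states $s$, and possibly history-dependent deviations $\pi_i'$.
\end{definition}

The game is unknown. One \emph{sample} contains, for each pair $(s,a)$, a reward vector in $[0,1]^n$ with mean $r(s,a)$ and a next state drawn from $P(\cdot\mid s,a)$. Samples are independent and identically distributed. A learner is a possibly randomized map from a fixed number $T$ of samples to a stationary policy. It can simulate any method that makes at most $T$ adaptive queries to a generative model.

\begin{definition}[List Replicability~\citep{dixon2023,chase2023}]
\label{def:list}
A learner is $(L,\varepsilon,\delta)$-list replicable if every game $\theta$ has a set $\mathcal L_\theta$ of at most $L$ of its $\varepsilon$-Nash equilibria such that, on samples from $\theta$, the output lies in $\mathcal L_\theta$ with probability at least $1-\delta$. The \emph{list number} $L^*(\varepsilon)$ is the least $L$ for which such a learner exists for every $\delta>0$.
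\end{definition}

\subsection{Equilibria as fixed points}

The upper bound uses only the following structure.

\begin{assumption}[Lipschitz Fixed-Point Family]
\label{ass:family}
The set $\Theta\subset[0,1]^D$ is compact, the set $Y\subset[0,1]^d$ is compact and convex, and both are non-empty. For some $\Lambda\ge1$, the maps $f_\theta:Y\to Y$ satisfy
\[
\|f_\theta(y)-f_{\theta'}(y')\|\le\Lambda\bigl(\|\theta-\theta'\|+\|y-y'\|\bigr).
\]
\end{assumption}

Write $\res_\theta(y)\coloneqq\|f_\theta(y)-y\|$ for the fixed-point residual. For stochastic games, let
\[
\begin{aligned}
Q_i^\pi(s,a)&\coloneqq(1-\gamma)r_i(s,a)+\gamma\sum_{s'}P(s'\mid s,a)V_i^\pi(s'),\\
q_{i,s}^\pi(a_i)&\coloneqq\mathbb E_{a_{-i}\sim\pi_{-i}(s)}\,Q_i^\pi(s,a_i,a_{-i}).
\end{aligned}
\]
We apply the projection form of Nash's map~\citep{gul1993} in each state:
\begin{equation}
\label{eq:nashmap}
f_\theta(\pi)_i(s)\coloneqq\Proj_{\Delta(A_i)}\bigl(\pi_i(s)+q_{i,s}^\pi\bigr).
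\end{equation}

\begin{proposition}[Games Form a Lipschitz Family]
\label{prop:games}
The map \eqref{eq:nashmap} satisfies Assumption~\ref{ass:family} with $\Lambda=3d\sqrt m/(1-\gamma)$. If $\res_\theta(\pi)\le(1-\gamma)\varepsilon/(3m)$, then $\pi$ is an $\varepsilon$-Nash equilibrium of $\theta$.
\end{proposition}
\noindent\emph{Proof.} See Appendix~\ref{app:games}.

\medskip
It therefore suffices to find points with residual at most a given $\eta\in(0,1]$, which we now fix.

\subsection{Weighted candidate lists}

\begin{definition}[Ballots and Rules]
\label{def:ballot}
Fix a set $[N]$ of colors. A \emph{ballot} is a function $p:[N]\times Y\to[0,1]$ with maximum value $1$ such that, for each color $c$, at most one $z\in Y$ has $p(c,z)>0$. The pairs of positive weight are its \emph{candidates}. A family of ballots $(p_\theta)_{\theta\in\Theta}$ is an \emph{$(\ell,K)$-rule} if:
\begin{enumerate}[label={\bfseries(\alph*)}]
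\item each $p_\theta$ has at most $\ell$ candidates;
\item each candidate $(c,z)$ of $p_\theta$ satisfies $\res_\theta(z)\le\eta$;
\item for each $(c,z)$, the function $\theta\mapsto p_\theta(c,z)$ is $K$-Lipschitz.
\end{enumerate}
\end{definition}

If $\|\hat\theta-\theta\|<1/K$, then a candidate of weight $1$ for $\hat\theta$ is a candidate for $\theta$. An $(\ell,K)$-rule thus yields a learner with list size $\ell$. Our starting rule comes from the standard cover by shifted grids.

\begin{lemma}[Shifted Grids]
\label{lem:grid}
Let $Z\subset\R^k$ be non-empty and compact, and let $t>0$. There are functions $b_x:[k+1]\times Z\to[0,1]$, for $x\in Z$, all supported in one finite set, with the following properties. Each $b_x$ has maximum value $1$. For each $j$, at most one $z$ has $b_x(j,z)>0$, and this $z$ satisfies $\|z-x\|\le t$. Each function $x\mapsto b_x(j,z)$ is $2(k+1)/t$-Lipschitz.
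\end{lemma}
\noindent\emph{Proof.} See Appendix~\ref{app:grid}.

\medskip
Let $b^\Theta$ denote these functions for $Z=\Theta$ and $t=\eta/\Lambda$. Let $b^Y$ denote them for $Z=Y$ and $t=\eta/(4\Lambda)$. For each of the finitely many grid points $\theta'$, Brouwer's theorem lets us choose a fixed point $y^*(\theta')$ of $f_{\theta'}$. Define
\begin{equation}
\label{eq:initial}
p^0_\theta(c,z)\coloneqq\max\{b^\Theta_\theta(c,\theta'):y^*(\theta')=z\},\qquad c\in[D+1],
\end{equation}
where an empty maximum is zero and all other colors have weight zero. Since $\res_\theta(y^*(\theta'))\le\Lambda\|\theta-\theta'\|$, this is a $(D+1,K_0)$-rule with $K_0=2(D+1)\Lambda/\eta$.

\subsection{Tie-breaking codes}

We will shorten a ballot by perturbing its weights and keeping the leaders. The perturbations are indexed by points of $Y$.

\begin{definition}[Tie-Breaking Code]
\label{def:code}
Let $h<N$. A linear map $E:\R^d\to\R^N$ is an \emph{$(h,\kappa)$-code} if, for every $w\in\R^d$ and every set $I\subseteq[N]$ with $|I|\ge h+1$,
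\[
\|Ew\|\le\tfrac18\|w\|
\qquad\text{and}\qquad
\osc\bigl((Ew)_I\bigr)\ge\kappa\|w\|.
\]
\end{definition}

The two inequalities force $\kappa\le1/4$.

\begin{lemma}[Existence of Codes]
\label{lem:code}
For $N>2d$, there is a $(d,\kappa)$-code with $\kappa=1/(8d^2(2N)^d)$, and there is a $(2d,\kappa)$-code with $\kappa=1/(384d^2N^3)$.
\end{lemma}
\noindent\emph{Proof.} See Appendix~\ref{app:code}.

\medskip
For a score vector $\sigma\in\R^N$, a point $w\in Y$, and $k\in[N]$, let
\[
G_k(\sigma,w)\coloneqq(\sigma+Ew)_{(1)}-(\sigma+Ew)_{(k)}.
\]
This gap vanishes exactly when at least $k$ perturbed scores tie for first place. The associated decoder is
\begin{equation}
\label{eq:decoder}
\Dec_k(\sigma)\coloneqq\Proj_Y\varphi(\sigma),
\qquad
\varphi_j(\sigma)\coloneqq\min_{w\in Y}\Bigl\{w_j+\frac{G_k(\sigma,w)}{\kappa}\Bigr\},\quad j\in[d].
\end{equation}

\section{Algorithm and Theoretical Analysis}
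\label{sec:analysis}

Algorithm~\ref{alg:main} starts from the long ballot \eqref{eq:initial} and shortens it in rounds. Each round decodes the only point $y\in Y$ whose perturbation could leave a large tie, and then treats $y$ as a policy. If $y$ is nearly a fixed point, the grid points around it become candidates. Otherwise $f_\theta(y)$ is far from $y$, so the perturbation indexed by $f_\theta(y)$ leaves no large tie. The two cases are blended by the cutoff
\[
\chi(e)\coloneqq\min\{1,(2-4e/\eta)_+\},
\]
which equals $1$ for $e\le\eta/4$ and $0$ for $e\ge\eta/2$. The grids, the code, and the points $y^*(\theta')$ are fixed before any data are seen.

\begin{algorithm}[t]
\caption{Decode and Deviate}
\label{alg:main}
\begin{algorithmic}[1]
\Require Game $\theta\in\Theta$ (the learner supplies the empirical game), tolerance $\eta$, and $h\in\{d,2d\}$.
\State Set $R=\lfloor\log_2D\rfloor+1$, \ $\ell_0=h+2d+2+D$, and $N=\ell_0+R(d+1)$
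\State Take the $(h,\kappa)$-code $E$ of Lemma~\ref{lem:code} and set $M=4\sqrt d/(\kappa\eta)$
\State Initialize $p\gets p_\theta^0$ as in \eqref{eq:initial}
\For{$t=0,\ldots,R-1$}
\State Set $k\gets\lfloor(\ell_t+h)/2\rfloor+1$ and $\sigma_c\gets\max_zp(c,z)$ for $c\in[N]$
\State Decode $y\gets\Dec_k(\sigma)$ and deviate to $w\gets f_\theta(y)$
\State Set the threshold $\tau\gets\max\{1/2,\ (\sigma+Ew)_{(k)}\}$
\State Keep the leaders: $p(c,z)\gets\min\{1,\ M(p(c,z)+(Ew)_c-\tau)_+\}$ for all $(c,z)$ \label{line:keep}
\State On the next $d+1$ unused colors $c_1,\ldots,c_{d+1}$, set $p(c_j,z)\gets\chi(\|w-y\|)\,b^Y_y(j,z)$ \label{line:add}
\State Set $\ell_{t+1}\gets k+d$
\EndFor
\State \Return the policy $z$ of the lowest-colored candidate $(c,z)$ with $p(c,z)=1$
\end{algorithmic}
\end{algorithm}

Colors are allocated in the same way for every game: the initial rule uses the first $D+1$, and each round uses the next $d+1$. The analysis rests on one lemma about the decoder and one about a full round.

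\begin{lemma}[Unique Decoding]
\label{lem:decode}
Let $E$ be an $(h,\kappa)$-code, let $h<\ell\le N$, and let $k=\lfloor(\ell+h)/2\rfloor+1$. The map $\Dec_k$ is $2\sqrt d/\kappa$-Lipschitz. If $\sigma\in[0,1]^N$ has maximum $1$ and at most $\ell$ non-zero entries, then
\[
G_k(\sigma,w)\ge\frac{\kappa}{\sqrt d}\,\|w-\Dec_k(\sigma)\|\qquad\text{for every }w\in Y.
\]
\end{lemma}
\noindent\emph{Proof.} See Appendix~\ref{app:decode}.

\begin{lemma}[One Round]
\label{lem:round}
Suppose Assumption~\ref{ass:family} holds. If the ballots entering round $t$ form an $(\ell_t,K)$-rule with $h<\ell_t\le N$ and $K\ge1$, then the ballots leaving it form an $(\ell_{t+1},HK)$-rule, where
\[
\ell_{t+1}=\Bigl\lfloor\frac{\ell_t+h}{2}\Bigr\rfloor+d+1,
\qquad
H\coloneqq\frac{52\,d^{3/2}\Lambda^2}{\kappa^2\eta}.
\]
\end{lemma}
\noindent\emph{Proof.} See Appendix~\ref{app:round}.

\begin{theorem}[Lists of Linear Size]
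\label{thm:main}
Under Assumption~\ref{ass:family}, the final ballots of Algorithm~\ref{alg:main} form an $(h+2d+2,K)$-rule with $K=K_0H^R$.

For stochastic games, let $\varepsilon,\delta\in(0,1)$ and $\eta=(1-\gamma)\varepsilon/(3m)$. Applied to the empirical game of $T\ge K^2\ln(2D/\delta)$ samples, the algorithm is $(h+2d+2,\varepsilon,\delta)$-list replicable. In particular,
\[
L^*(\varepsilon)\le3d+2,
\]
and list size $4d+2$ is attained with
\[
T=\Bigl(\frac{D}{(1-\gamma)\varepsilon}\Bigr)^{O(\log D)}\ln\frac2\delta .
\]
\end{theorem}
\noindent\emph{Proof.} See Appendix~\ref{app:main}.

\paragraph{Proof structure.}
Suppose that two perturbations $Ew$ and $Ew'$ each leave more than $(\ell+h)/2$ of the $\ell$ candidates tied for first place. The two tied sets share more than $h$ colors, and $E(w-w')$ is constant on those colors. Hence $w=w'$. Lemma~\ref{lem:decode} is the quantitative form of this observation. A round therefore keeps at most $(\ell+h)/2$ old candidates and adds at most $d+1$ new ones, which gives
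\[
\ell_{t+1}-(h+2d+2)=\Bigl\lfloor\frac{\ell_t-(h+2d+2)}{2}\Bigr\rfloor.
\]
The excess over $h+2d+2$ is gone after $R$ rounds.

\paragraph{Roles of the assumptions.}
Convexity of $Y$ supplies the initial fixed points and the projection in \eqref{eq:decoder}. The parameter dimension $D$ and the constant $\Lambda$ affect the sample size but not the list size. The essential property is that \emph{every} approximate fixed point is an acceptable output, because the algorithm does not control which one the decoder finds. Part (b) of the next theorem shows that this property cannot be dropped.

\begin{theorem}[Lower Bounds]
\label{thm:lower}
Let $0<\varepsilon<1/2$.
\begin{enumerate}[label={\bfseries(\alph*)}]
\item We have $L^*(\varepsilon)\ge1+|S|\sum_i\lfloor m_i/2\rfloor\ge1+d/2$. If $\varepsilon<1/m$, then $L^*(\varepsilon)\ge d+1$.
\item Restrict Definition~\ref{def:list} to games with a common reward $r_1=\cdots=r_n$. Require also that each listed policy have value within $\varepsilon$ of the best equilibrium value in every state. Then the list number is at least $1+|S|\lfloor|A|/2\rfloor$.
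\end{enumerate}
\end{theorem}
\noindent\emph{Proof.} See Appendix~\ref{app:lower}.

\begin{remark}[Interpretation of the Bounds]
Theorems~\ref{thm:main} and~\ref{thm:lower} give
\[
L^*(\varepsilon)=\Theta\Bigl(|S|\sum_{i=1}^n m_i\Bigr)
\qquad\text{for all }\varepsilon\in(0,1/2)\text{ and }\gamma\in[0,1),
\]
with absolute constants. For normal-form games with $n$ players and two actions each, the list number lies between $n+1$ and $3n+2$. Asking for a near-best equilibrium raises it above $2^{n-1}$, although the output is still a point of $[0,1]^n$.
\end{remark}

The construction has two further consequences. The first uses the random-threshold technique of \citet{impagliazzo2022}.

\begin{proposition}[Agreement from Few Shared Bits]
\label{prop:bits}
Let $\varepsilon,\delta,\rho\in(0,1)$. There is a learner with a seed of $\lceil\log_2((4d+2)/\rho)\rceil$ bits and the following property. For every game, and for all but a $\rho$ fraction of the seeds, a single $\varepsilon$-Nash equilibrium is returned with probability at least $1-\delta$. The learner uses $O(d^2/\rho^2)$ times the number of samples that Theorem~\ref{thm:main} uses for $h=2d$.
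\end{proposition}
\noindent\emph{Proof.} See Appendix~\ref{app:bits}.

\begin{proposition}[Few Continuous Selections]
\label{prop:heads}
Under Assumption~\ref{ass:family}, there are continuous maps $F_1,\ldots,F_{d+2}:\Theta\to Y$ such that $\min_j\res_\theta(F_j(\theta))\le\eta$ for every $\theta$. In particular, for every $\varepsilon>0$ there are $d+2$ continuous maps from stochastic games to policies such that each game has an $\varepsilon$-Nash equilibrium among their values.
\end{proposition}
\noindent\emph{Proof.} See Appendix~\ref{app:heads}.

\section{Worked Illustration}
\label{sec:illustration}

This section shows on a small example why one cannot simply round a continuous selection, and then evaluates the bounds for several game sizes.

\paragraph{A coordination game.}
The following example is folklore. Two players choose $a_i\in\{0,1\}$ and receive
\[
r_i(a)=\tfrac12+\tfrac13a_i\bigl(a_{-i}-\tfrac12+t\bigr),\qquad t\in[-1,1].
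\]
Let $y_i$ be the probability that player $i$ chooses $1$, and let $\alpha_i=y_{-i}-\frac12+t$. The $\varepsilon$-Nash condition reads
\[
(1-y_i)(\alpha_i)_++y_i(-\alpha_i)_+\le3\varepsilon,\qquad i=1,2.
\]
Suppose that $\varepsilon<1/48$ and that $y(t)$ is a continuous selection of $\varepsilon$-Nash equilibria. Both probabilities are below $1/8$ at $t=-1$ and above $7/8$ at $t=1$. Hence there are $t_1<t_2$ with $\max_iy_i(t_1)=1/4$ and $\min_iy_i(t_2)=3/4$. At $t_1$, the player with $y_i=1/4$ satisfies $t_1-1/4\ge\alpha_i\ge-12\varepsilon$, so $t_1>0$. At $t_2$, the player with $y_i=3/4$ satisfies $t_2+1/4\le\alpha_i\le12\varepsilon$, so $t_2<0$. This contradicts $t_1<t_2$.

\paragraph{List sizes.}
Table~\ref{tab:sizes} evaluates the bounds for normal-form games. The column for rounding the game is $n|A|+1$, one more than the number of payoff entries.

\begin{table}[h]
\centering
\begin{tabular}{rr|rrr|r}
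\hline
 & & \multicolumn{3}{c|}{Any equilibrium} & Near-best equilibrium\\
Players & Actions & Rounding the game & Theorem~\ref{thm:main} & Lower bound & Lower bound\\
\hline
$2$ & $100$ & $20{,}001$ & $596$ & $101$ & $5{,}001$\\
$20$ & $2$ & $20{,}971{,}521$ & $62$ & $21$ & $524{,}289$\\
$10$ & $10$ & $10^{11}+1$ & $272$ & $51$ & $5\cdot10^9+1$\\
\hline
\end{tabular}
\caption{Bounds on the list number, valid for every $\varepsilon\in(0,1/2)$.}
\label{tab:sizes}
\end{table}

\section{Discussion}
\label{sec:discussion}

The two parts of Theorem~\ref{thm:lower} separate equilibrium finding from optimization. Both problems have solutions in the same $d$-dimensional space, and both tolerate small errors in the game. The difference lies in what a wrong guess provides. A policy that is not an equilibrium comes with a different policy, $f_\theta(y)$, which depends continuously on it. This is enough to break ties. A suboptimal policy can be a local optimum and then offers no such direction. Consequently, in common-reward games, selecting equilibria by social welfare is exponentially less replicable than selection needs to be.

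\section{Limitations and Future Work}
\label{sec:limitations}

For small $\varepsilon$, the upper and lower bounds differ by a factor of about three, and we do not know the exact list number. The sample size for list size $4d+2$ is quasi-polynomial, and our bound for list size $3d+2$ is exponential in $d$. Whether a list of size $O(d)$ can be attained with polynomially many samples remains open. We make no claim about running time; computing even one stationary approximate equilibrium is PPAD-hard~\citep{daskalakis2023}. We also do not know whether $d+2$ is the right order in Proposition~\ref{prop:heads}. Finally, our guarantees concern incentives to deviate and not distance to an exact equilibrium. The two notions can behave differently: for locating a real root of an odd-degree polynomial, the number of continuous branches on open sets grows with the degree~\citep{vassiliev2011}.

\section{Conclusion}
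\label{sec:conclusion}

We determined the list number of Nash equilibrium learning in finite discounted stochastic games up to a constant factor. It is proportional to the dimension of the policy space, and hence linear in the number of players, at every accuracy below $1/2$. The upper bound follows from a tie-breaking procedure for general Brouwer fixed-point problems. The lower bounds show that this order is optimal and that it fails for near-best equilibria.

\appendix
\section{Proofs}

\subsection{Proof of Proposition~\ref{prop:games}}
\label{app:games}
\begin{proof}
We first bound the change in values by a model term and a policy term. This is the simulation argument of \citet{kearns2002}; the corresponding two bounds for stochastic games appear in \citet[Lemmas~4.1 and~4.2]{mavroforas2026}.

Let $\xi=\|\theta-\theta'\|$, and let $\pi,\pi'$ be at distance $\zeta$ in $Y$. Then $\|\pi_i(s)-\pi_i'(s)\|_1\le2(m_i-1)\zeta$. The joint action distributions of any set of players therefore differ by at most $d\zeta$ in total variation. Use primes for quantities computed from $(\theta',\pi')$. All values lie in $[0,1]$, so the Bellman equations give
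\[
\begin{aligned}
\|Q_i-Q_i'\|&\le|S|\xi+\gamma\|V_i-V_i'\|,\\
\max\bigl\{\|V_i-V_i'\|,\ \|q_{i,s}-q_{i,s}'\|\bigr\}&\le d\zeta+\|Q_i-Q_i'\|.
\end{aligned}
\]
It follows that both terms in the maximum are at most $(d\zeta+|S|\xi)/(1-\gamma)$. Projection is non-expansive in the Euclidean norm, so each block of \eqref{eq:nashmap} changes by at most
\[
2d\zeta+\frac{\sqrt m\,(d\zeta+|S|\xi)}{1-\gamma}\le\frac{3d\sqrt m}{1-\gamma}(\xi+\zeta),
\]
where we used $|S|\le d$.

Now suppose that $\res_\theta(\pi)\le\eta$. Fix $(i,s)$ and write $x=\pi_i(s)$, $q=q_{i,s}^\pi$, and $x'=\Proj_{\Delta(A_i)}(x+q)$. Then $\|x'-x\|_1\le2m\eta$. For every $z\in\Delta(A_i)$, the projection inequality gives $\langle q,z-x'\rangle\le\langle x'-x,z-x'\rangle\le2m\eta$. Since $q$ has entries in $[0,1]$, we also have $\langle q,x'-x\rangle\le m\eta$. Hence
\[
\max_{a_i}q(a_i)\le\langle q,x\rangle+3m\eta=V_i^\pi(s)+3m\eta.
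\]
Thus $\mathcal BV_i^\pi\le V_i^\pi+3m\eta$, where $\mathcal B$ is the Bellman optimality operator of the Markov decision process that player $i$ faces against $\pi_{-i}$. Iterating $\mathcal B$ shows that the optimal value of this process is at most $V_i^\pi+3m\eta/(1-\gamma)$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:grid}}
\label{app:grid}
\begin{proof}
For $j\in[k+1]$, consider the disjoint open cubes of side $t$ centered at the points of $t(\mathbb Z^k+\frac{j}{k+1}\mathbf 1)$. For each cube that meets $Z$, choose a point $z$ in the intersection. If $g$ is the center of that cube, set
\[
b_x(j,z)\coloneqq\min\Bigl\{1,\ \frac{2(k+1)}{t}\Bigl(\frac t2-\|x-g\|\Bigr)_+\Bigr\}.
\]
Set all other values to zero. Only finitely many cubes meet $Z$. The displayed value is positive only when $x$ lies in the cube, and it has the stated Lipschitz constant.

It remains to show that the maximum is $1$. Along any coordinate axis, the cube walls of different grids are at least $t/(k+1)$ apart. Each of the $k$ coordinates of $x$ is therefore at distance less than $t/(2(k+1))$ from a wall of at most one grid. There are $k+1$ grids, so one of them has no wall this close to $x$. The cube of that grid containing $x$ has weight $1$.
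\end{proof}

\subsection{Proof of Lemma~\ref{lem:code}}
\label{app:code}
\begin{proof}
It suffices to consider sets $I$ of size exactly $h+1$.

For $h=d$, let $u_w(x)=\sum_{j=1}^dw_jx^j$ and $(Ew)_c=u_w(c/N)/(8d)$. Then $\|Ew\|\le\|w\|/8$. Suppose that $u_w$ has oscillation $\omega$ on $d+1$ of the nodes $c/N$. Subtract its value at one of these nodes and apply Lagrange interpolation. At most $d$ terms are non-zero, and each has a multiplier of absolute value at most $\omega$. Each Lagrange polynomial is a product of $d$ linear factors whose coefficient vectors have $\ell_1$-norm at most $2N$. Hence $\|w\|\le d(2N)^d\omega$, which gives the stated $\kappa$.

For $h=2d$, draw $\beta_1,\ldots,\beta_N$ independently and uniformly from $[-1,1]^d$, and put $\omega=1/(24dN^3)$. If $\|w\|=1$, then $\langle\beta_c,w\rangle$ has density at most $1/2$. For a fixed set $I$ of size $2d+1$, conditioning on one of its elements shows that $(\langle\beta_c,w\rangle)_{c\in I}$ has oscillation at most $\omega$ with probability at most $\omega^{2d}$. The sphere $\{\|w\|=1\}$ has an $\omega/(4d)$-net with at most $(12d/\omega)^d$ points. The probability that some net point and some $I$ have oscillation at most $\omega$ is thus at most
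\[
N^{2d+1}(12d/\omega)^d\omega^{2d}\le(12dN^3\omega)^d<1.
\]
Fix an outcome for which this does not happen. Moving $w$ by $\omega/(4d)$ changes each inner product by at most $\omega/4$, so the oscillation is at least $\omega/2$ on the whole sphere. The map $(Ew)_c=\langle\beta_c,w\rangle/(8d)$ is then a code with $\kappa=\omega/(16d)$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:decode}}
\label{app:decode}
\begin{proof}
Order statistics are $1$-Lipschitz, so $G_k(\cdot,w)$ is $2$-Lipschitz for each $w$. Hence each $\varphi_j$ is $2/\kappa$-Lipschitz. Euclidean projection is $\sqrt d$-Lipschitz in the maximum norm, which proves the first claim.

Fix $\sigma$ as in the statement and write $G(w)=G_k(\sigma,w)$. We show that
\begin{equation}
\label{eq:separation}
\kappa\|w-w'\|\le G(w)+G(w')\qquad\text{for all }w,w'\in Y.
\end{equation}
The left side is at most $1/4$, so we may assume that $G(w),G(w')<1/2$. Let $I$ index $k$ largest entries of $\sigma+Ew$, and define $I'$ in the same way for $w'$. Since $\max\sigma=1$ and $\|Ew\|\le1/8$, the largest entry of $\sigma+Ew$ is at least $7/8$. Every entry indexed by $I$ therefore exceeds $3/8$, which forces $\sigma_c>0$ for $c\in I$. The same holds for $I'$. Both sets lie in the support of $\sigma$, so
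\[
|I\cap I'|\ge2k-\ell\ge h+1.
\]
On $I\cap I'$, the vectors $\sigma+Ew$ and $\sigma+Ew'$ have oscillations at most $G(w)$ and $G(w')$. Their difference $E(w-w')$ has oscillation at most $G(w)+G(w')$ there. Definition~\ref{def:code} now gives \eqref{eq:separation}.

Fix $w\in Y$ and $j\in[d]$. By definition, $\varphi_j(\sigma)\le w_j+G(w)/\kappa$. By \eqref{eq:separation}, every $w'\in Y$ satisfies $w_j'+G(w')/\kappa\ge w_j-G(w)/\kappa$. Hence $\|\varphi(\sigma)-w\|\le G(w)/\kappa$. Since $\Proj_Yw=w$, we conclude that $\|\Dec_k(\sigma)-w\|\le\sqrt d\,G(w)/\kappa$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:round}}
\label{app:round}
\begin{proof}
Write $p$ and $p'$ for the weights before and after the round. The vector $\sigma$ has maximum $1$ and at most $\ell_t$ non-zero entries, so Lemma~\ref{lem:decode} applies. Note that $\|w-y\|=\res_\theta(y)$.

\emph{Number of candidates.}
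Suppose that line~\ref{line:keep} gives $(c,z)$ positive weight. Then $p(c,z)+(Ew)_c>1/2$, so $p(c,z)>0$. Thus $(c,z)$ is the old candidate of color $c$, and $p(c,z)=\sigma_c$. It follows that $\sigma_c+(Ew)_c>(\sigma+Ew)_{(k)}$, which holds for at most $k-1$ colors. Line~\ref{line:add} adds at most one candidate in each of $d+1$ unused colors. Hence $p'$ has at most $k+d$ candidates, with at most one in each color.

\emph{Residuals.}
Old candidates have residual at most $\eta$ by hypothesis. A new candidate $z$ appears only if $\res_\theta(y)<\eta/2$ and $\|z-y\|\le\eta/(4\Lambda)$. The function $\res_\theta$ is $2\Lambda$-Lipschitz, so $\res_\theta(z)\le\eta$.

\emph{Maximum weight.}
All weights lie in $[0,1]$. If $\res_\theta(y)\le\eta/4$, then the cutoff equals $1$, and Lemma~\ref{lem:grid} provides a new candidate of weight $1$. Otherwise, Lemma~\ref{lem:decode} applied to $w=f_\theta(y)\in Y$ gives
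\[
G_k(\sigma,w)\ge\frac{\kappa\eta}{4\sqrt d}=\frac1M.
\]
Let $c$ maximize $\sigma_c+(Ew)_c$. This maximum is at least $7/8$, so color $c$ has an old candidate. Since $1/M\le1/16$,
\[
\sigma_c+(Ew)_c-\tau\ge\min\{G_k(\sigma,w),\ 3/8\}\ge1/M.
\]
Line~\ref{line:keep} gives this candidate weight $1$. In both cases $p'$ is a ballot.

\emph{Lipschitz constant.}
We regard all quantities as functions of $\theta$ and put $B=\Lambda\sqrt d\,K/\kappa\ge K$. The vector $\sigma$ is $K$-Lipschitz. By Lemma~\ref{lem:decode}, $y$ has Lipschitz constant at most $2\sqrt d\,K/\kappa\le2B$. Hence $w$ has Lipschitz constant at most $\Lambda(1+2\sqrt d\,K/\kappa)\le3B$. Both $p(c,z)+(Ew)_c$ and $\tau$ then have constant at most $K+3B/8\le2B$. The weights in line~\ref{line:keep} thus have constant at most
\[
4MB=\frac{16\sqrt d\,B}{\kappa\eta}.
\]
In line~\ref{line:add}, the factor $\chi(\|w-y\|)$ has constant at most $20B/\eta$, and the factor $b_y^Y(j,z)$ has constant at most $16(d+1)\Lambda B/\eta$. Both factors lie in $[0,1]$, so their product has constant at most $52d\Lambda B/\eta$. The constants for both lines are at most $52d\Lambda B/(\kappa\eta)=HK$.
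\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
\label{app:main}
\begin{proof}
The initial ballots form an $(\ell_0,K_0)$-rule because $\ell_0\ge D+1$. By induction, the recursion for $\ell_t$ gives
\[
\ell_t=h+2d+2+\lfloor D/2^t\rfloor.
\]
In particular, $h<\ell_t\le N$ in every round, and $\ell_R=h+2d+2$. Applying Lemma~\ref{lem:round} $R$ times proves the first claim.

Let $(p_\theta)$ be the final rule for stochastic games, and let $\mathcal L_\theta$ be the set of policies that occur as candidates of $p_\theta$. This set has at most $h+2d+2$ elements. By Proposition~\ref{prop:games}, each of them is an $\varepsilon$-Nash equilibrium of $\theta$.

The empirical game $\hat\theta$ belongs to $\Theta$. Each of its $D$ coordinates is an unbiased average of $T$ independent variables in $[0,1]$. Hoeffding's inequality and a union bound give
\[
\mathbb P\bigl(\|\hat\theta-\theta\|\ge1/K\bigr)\le2D\exp(-2T/K^2)\le\delta.
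\]
Outside this event, the returned candidate $(c,z)$ satisfies
\[
p_\theta(c,z)\ge p_{\hat\theta}(c,z)-K\|\hat\theta-\theta\|>0,
\]
so $z\in\mathcal L_\theta$.

Taking $h=d$ gives $L^*(\varepsilon)\le3d+2$. For $h=2d$, we have $d,m\le D$ and $N=O(D\log D)$, so $1/\kappa$ is polynomial in $D$. Then $K_0$ and $H$ are polynomial in $D/((1-\gamma)\varepsilon)$. Since $R=O(\log D)$, the stated sample size follows.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}
\label{app:lower}
\begin{proof}
We give one argument and apply it three times. Let $B_1,\ldots,B_J$ be finite sets. For each $j$, let $U_j\subset\R^{B_j}$ be a subspace of vectors with zero sum such that
\begin{equation}
\label{eq:subspace}
\max v_j\ge c\cdot\osc(v_j)\qquad\text{for all }v_j\in U_j,
\end{equation}
where $c>\varepsilon$. Put $U=\prod_jU_j$ and
\[
\mathcal K=\{v\in U:\osc(v_j)\le1\text{ for all }j\}.
\]
The set $\mathcal K$ is compact and convex, and its elements satisfy $\|v\|\le1$. Suppose that $v\mapsto\theta(v)$ is a continuous family of games on $\mathcal K$. Suppose also that each policy $\pi$ determines distributions $x_j(\pi)\in\Delta(B_j)$, and that every acceptable output for $\theta(v)$ satisfies
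\begin{equation}
\label{eq:accept}
\langle x_j(\pi),v_j\rangle\ge\max v_j-\varepsilon\qquad\text{for all }j.
\end{equation}
We claim that a learner with list size $L$ and failure probability $\delta<1/(L+1)$ has $L\ge1+\dim U$.

\emph{A continuous average of outputs.}
Let the observed rewards be independent Bernoulli variables. There are then finitely many possible data sets, and their probabilities are continuous in $v$. Let $P_v(\pi)$ be the probability that the learner returns exactly $\pi$. The set $\Pi$ of policies with $P_v(\pi)>0$ for some $v$ is countable, and $v\mapsto P_v$ is continuous into $\ell_1(\Pi)$.

A policy outside the list of $\theta(v)$ has probability at most $\delta$. Some policy in the list has probability at least $(1-\delta)/L>\delta$. Normalizing $(P_v(\pi)-\delta)_+$ therefore gives a distribution $\mu_v$ that is continuous in $v$ and supported on at most $L$ acceptable policies. Define the continuous map
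\[
g(v)\coloneqq\Proj_U\sum_{\pi\in\Pi}\mu_v(\pi)\,\bigl(x_1(\pi),\ldots,x_J(\pi)\bigr).
\]
Its image lies in a countable union of affine subspaces of dimension at most $L-1$.

\emph{The image has interior.}
Let $z\in U$ satisfy $\|z_j\|_1<c-\varepsilon$ for all $j$. By Brouwer's theorem, the map $v\mapsto\Proj_{\mathcal K}(v-g(v)+z)$ has a fixed point $v$, and this point satisfies
\begin{equation}
\label{eq:vi}
\langle g(v)-z,\ v'-v\rangle\ge0\qquad\text{for all }v'\in\mathcal K.
\end{equation}
Choosing $v'$ to be $v$ with its $j$th block set to zero gives $\langle g_j(v),v_j\rangle\le\langle z_j,v_j\rangle<c-\varepsilon$. On the other hand, $v_j\in U_j$, so \eqref{eq:subspace} and \eqref{eq:accept} give $\langle g_j(v),v_j\rangle\ge c\cdot\osc(v_j)-\varepsilon$. Hence $\osc(v_j)<1$ for all $j$. The point $v$ is thus interior to $\mathcal K$ in $U$, and \eqref{eq:vi} forces $g(v)=z$.

The image of $g$ therefore has positive Lebesgue measure in $U$. This requires $L-1\ge\dim U$ and proves the claim.

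\emph{Choice of subspaces.}
On a set of size $b$, the space of all zero-sum vectors has dimension $b-1$ and satisfies \eqref{eq:subspace} with $c=1/b$. Alternatively, split the set into $\lfloor b/2\rfloor$ pairs and at most one remaining element. The vectors that take opposite values on each pair and vanish on the remaining element form a subspace of dimension $\lfloor b/2\rfloor$. This paired subspace satisfies \eqref{eq:subspace} with $c=1/2$.

\emph{Part (a).}
Make every state absorbing. Use one block $B_{i,s}=A_i$ for each player and state, and set
\[
r_i(s,a)=v_{i,s}(a_i)-\min v_{i,s}\in[0,1],\qquad x_{i,s}(\pi)=\pi_i(s).
\]
The $\varepsilon$-Nash condition is exactly \eqref{eq:accept}. The paired subspaces give the first bound. The full zero-sum subspaces give the second.

\emph{Part (b).}
Again make every state absorbing. Use one block $B_s=A$ for each state, and give every player the reward $v_s(a)-\min v_s$. Let $x_s(\pi)$ be the joint action distribution of $\pi$ at $s$. Playing a maximizing joint action in every state is an equilibrium, so every acceptable output satisfies \eqref{eq:accept}. The paired subspaces give the stated bound.
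\end{proof}

\subsection{Proof of Proposition~\ref{prop:bits}}
\label{app:bits}
\begin{proof}
Take the $(L,K)$-rule of Theorem~\ref{thm:main} with $L=4d+2$. Let $J$ be the number of seeds, so that $L/\rho\le J<2L/\rho$. On seed $j\in[J]$, return the policy of the lowest-colored candidate of $p_{\hat\theta}$ whose weight exceeds $j/(J+1)$. Such a candidate exists because the maximum weight is $1$.

Put $\nu=1/(2(J+1))$. Call a seed bad for $\theta$ if its threshold is at distance less than $\nu$ from the weight of a candidate of $p_\theta$. Each candidate makes at most one seed bad, so at most a $\rho$ fraction of the seeds are bad. For any other seed, every value of $p_\theta$, including zero, is at distance at least $\nu$ from the threshold. If $\|\hat\theta-\theta\|<\nu/K$, then $p_{\hat\theta}$ and $p_\theta$ have the same candidates above the threshold. The output is then an $\varepsilon$-Nash equilibrium determined by $\theta$ and the seed. By Hoeffding's inequality, this event has probability at least $1-\delta$ once $T\ge(K/\nu)^2\ln(2D/\delta)$.
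\end{proof}

\subsection{Proof of Proposition~\ref{prop:heads}}
\label{app:heads}
\begin{proof}
We run the same rounds with $h=d$, but keep each decoded point as a single candidate instead of rounding it to a grid. We maintain continuous maps $g_c:\Theta\to Y$ and a continuous score vector $\sigma(\theta)\in[0,1]^N$. The scores have maximum $1$ and at most $\ell$ non-zero entries, and $\res_\theta(g_c(\theta))\le\eta$ whenever $\sigma_c(\theta)>0$.

Initially, give each of the finitely many pairs that occur as candidates in \eqref{eq:initial} its own color. Its map is constant, and its score is its weight under $p_\theta^0$. The conditions hold with $\ell=d+2+D$. Pad the scores with zeros so that $N>\max\{\ell,2d\}$ and at least $R$ colors are unused, and take a $(d,\kappa)$-code of length $N$.

In each round, define $k$, $y$, $w$, and $\tau$ as in Algorithm~\ref{alg:main}. Replace $\sigma_c$ by $\min\{1,M(\sigma_c+(Ew)_c-\tau)_+\}$. Give one unused color the map $y(\theta)$ and the score $\chi(\|w-y\|)$. All of these functions are continuous. As in Appendix~\ref{app:round}, at most $k-1$ old scores remain positive, and each of them was positive before. The new score is positive only if $\res_\theta(y)<\eta/2$. It equals $1$ if $\res_\theta(y)\le\eta/4$, and otherwise some old score equals $1$. The conditions thus hold with $\lfloor(\ell+d)/2\rfloor+1$ in place of $\ell$. The excess over $d+2$ is halved and rounded down, so $\ell=d+2$ after $R$ rounds.

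It remains to merge the maps. For $j\in[d+2]$, let $\Delta_j=\sigma_{(j)}-\sigma_{(j+1)}$. These non-negative continuous functions sum to $1$. On the open set where $\Delta_j>0$, the set of the $j$ highest-scoring colors is locally constant, and all of these colors have positive score. Let $c_j(\theta)$ be the lowest of them. Fix $y_0\in Y$, put $\lambda_j=\min\{1,(d+2)\Delta_j\}$, and define
\[
F_j(\theta)\coloneqq
\begin{cases}
\lambda_j(\theta)\,g_{c_j(\theta)}(\theta)+(1-\lambda_j(\theta))\,y_0,&\Delta_j(\theta)>0,\\
y_0,&\Delta_j(\theta)=0.
\end{cases}
\]
This map takes values in $Y$ by convexity. It is continuous because $Y$ is bounded and $\lambda_j$ vanishes where $\Delta_j$ does. For every $\theta$, some $j$ has $\Delta_j\ge1/(d+2)$. Then $F_j(\theta)=g_{c_j(\theta)}(\theta)$, whose residual is at most $\eta$. The statement for games follows from Proposition~\ref{prop:games}.
\end{proof}

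\begin{thebibliography}{99}

\bibitem[Avvakumov and Kudrya(2021)]{avvakumov2021}
S.~Avvakumov and S.~Kudrya. Vanishing of all equivariant obstructions and the mapping degree. \emph{Discrete \& Computational Geometry}, 66, 2021.

\bibitem[Ben Daniel(2026)]{bendaniel2026}
S.~Ben Daniel. The advice-query tradeoff for selectors and the cost of oblivious equilibrium search. arXiv:2611.24913, 2026.

\bibitem[Bun et~al.(2020)]{bun2020}
M.~Bun, R.~Livni, and S.~Moran. An equivalence between private classification and online prediction. In \emph{FOCS}, 2020.

\bibitem[Chase et~al.(2023)]{chase2023}
Z.~Chase, S.~Moran, and A.~Yehudayoff. Stability and replicability in learning. In \emph{FOCS}, 2023.

\bibitem[Chase et~al.(2024)]{chase2024}
Z.~Chase, B.~Chornomaz, S.~Moran, and A.~Yehudayoff. Local Borsuk--Ulam, stability, and replicability. In \emph{STOC}, 2024.

\bibitem[Conner and Floyd(1959)]{conner1959}
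P.~E. Conner and E.~E. Floyd. On the construction of periodic maps without fixed points. \emph{Proceedings of the American Mathematical Society}, 10, 1959.

\bibitem[Daskalakis et~al.(2023)]{daskalakis2023}
C.~Daskalakis, N.~Golowich, and K.~Zhang. The complexity of Markov equilibrium in stochastic games. In \emph{COLT}, 2023.

\bibitem[Dixon et~al.(2023)]{dixon2023}
P.~Dixon, A.~Pavan, J.~Vander Woude, and N.~V. Vinodchandran. List and certificate complexities in replicable learning. In \emph{NeurIPS}, 2023.

\bibitem[Duan et~al.(2023)]{duan2023}
Z.~Duan, W.~Huang, D.~Zhang, Y.~Du, J.~Wang, Y.~Yang, and X.~Deng. Is Nash equilibrium approximator learnable? In \emph{AAMAS}, 2023.

\bibitem[Eaton et~al.(2023)]{eaton2023}
E.~Eaton, M.~Hussing, M.~Kearns, and J.~Sorrell. Replicable reinforcement learning. In \emph{NeurIPS}, 2023.

\bibitem[G\"ul et~al.(1993)]{gul1993}
F.~G\"ul, D.~Pearce, and E.~Stacchetti. A bound on the proportion of pure strategy equilibria in generic games. \emph{Mathematics of Operations Research}, 18, 1993.

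\bibitem[Hopkins and Moran(2025)]{hopkins2025}
M.~Hopkins and S.~Moran. The role of randomness in stability. In \emph{ICML}, 2025.

\bibitem[Impagliazzo et~al.(2022)]{impagliazzo2022}
R.~Impagliazzo, R.~Lei, T.~Pitassi, and J.~Sorrell. Reproducibility in learning. In \emph{STOC}, 2022.

\bibitem[Karbasi et~al.(2023)]{karbasi2023}
A.~Karbasi, G.~Velegkas, L.~F. Yang, and F.~Zhou. Replicability in reinforcement learning. In \emph{NeurIPS}, 2023.

\bibitem[Kearns and Singh(2002)]{kearns2002}
M.~Kearns and S.~Singh. Near-optimal reinforcement learning in polynomial time. \emph{Machine Learning}, 49, 2002.

\bibitem[Kohlberg and Mertens(1986)]{kohlberg1986}
E.~Kohlberg and J.-F. Mertens. On the strategic stability of equilibria. \emph{Econometrica}, 54, 1986.

\bibitem[Krieg et~al.(2024)]{krieg2024}
D.~Krieg, E.~Novak, and M.~Ullrich. How many continuous measurements are needed to learn a vector? arXiv preprint, 2024.

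\bibitem[Lipton et~al.(2003)]{lipton2003}
R.~J. Lipton, E.~Markakis, and A.~Mehta. Playing large games using simple strategies. In \emph{ACM Conference on Electronic Commerce}, 2003.

\bibitem[Marris et~al.(2022)]{marris2022}
L.~Marris, I.~Gemp, T.~Anthony, A.~Tacchetti, S.~Liu, and K.~Tuyls. Turbocharging solution concepts: Solving NEs, CEs and CCEs with neural equilibrium solvers. In \emph{NeurIPS}, 2022.

\bibitem[Mavroforas and Roosta(2026)]{mavroforas2026}
J.~A. Mavroforas and F.~Roosta. Equilibrium learning in unbounded stochastic games with Gaussian transitions. arXiv:2610.16149, 2026.

\bibitem[McShane(1934)]{mcshane1934}
E.~J. McShane. Extension of range of functions. \emph{Bulletin of the American Mathematical Society}, 40, 1934.

\bibitem[Reed and Solomon(1960)]{reed1960}
I.~S. Reed and G.~Solomon. Polynomial codes over certain finite fields. \emph{Journal of the Society for Industrial and Applied Mathematics}, 8, 1960.

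\bibitem[Smale(1987)]{smale1987}
S.~Smale. On the topology of algorithms, I. \emph{Journal of Complexity}, 3, 1987.

\bibitem[Vassiliev(2011)]{vassiliev2011}
V.~A. Vassiliev. Topological complexity and Schwarz genus of general real polynomial equation. \emph{Moscow Mathematical Journal}, 11, 2011.

\bibitem[Xie et~al.(2020)]{xie2020}
Q.~Xie, Y.~Chen, Z.~Wang, and Z.~Yang. Learning zero-sum simultaneous-move Markov games using function approximation and correlated equilibrium. In \emph{COLT}, 2020.

\bibitem[Zhang et~al.(2025)]{zhang2025}
B.~Zhang, M.~Chen, A.~Pavan, N.~V. Vinodchandran, L.~F. Yang, and R.~Wang. List replicable reinforcement learning. arXiv preprint, 2025.

\end{thebibliography}

\end{document}
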